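# A Fully Adjustable Farkas Lemma and the Price of Affine Decision Rules under Spectrahedral Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage robust linear program with spectrahedral uncertainty has a semidefinite dual once its second-stage decision is required to be affine. We determine how much this requirement can lose. Assume fixed recourse, $m$ adjustable variables, and a bounded uncertainty set given by a strictly feasible linear matrix inequality of order $k$. We prove that a first-stage decision that is feasible for some second-stage rule is feasible for an affine rule after the set is contracted about its analytic center by the factor $7k^{3/2}\sqrt{\min\{k,\ln(m+3)\}}$. This gives a Farkas lemma for fully adjustable systems and, under a Slater condition, two semidefinite programs that enclose the fully adjustable optimal value. For $k\ge72$ and $m\ge k^3$, the factor is optimal up to an absolute constant, whichever center is used. For a recourse cost that is a sum of maxima of affine functions, and an ellipsoid of dimension $s\ge3$, we find the best factor exactly. It equals $\sqrt\pi\,\Gamma(\frac{s+1}2)/\Gamma(\frac s2)$.

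## 1 Introduction

Farkas' lemma is useful in optimization because it replaces an implication by a certificate that can be computed. Chuong and Jeyakumar [1] obtained such a certificate for two-stage robust linear systems whose uncertainty set is an arbitrary bounded spectrahedron, and derived strong duality with a semidefinite program (SDP). Following Ben-Tal et al. [2], they restricted the second-stage decision to be affine in the uncertain parameter. Their certificate therefore describes the restricted problem. In this paper, we ask what it says about the original problem, in which every second-stage rule is allowed.

The suboptimality of affine rules is a central question of adjustable robust optimization (see the survey [3]). Bounds on the ratio of optimal costs are available for covering models under sign conditions on the data [4–6]. Leclère [7] recently characterized when affine rules are exact for every right-hand side: the uncertainty set must be a simplex, or a cone associated with the recourse must be simplicial. Without sign conditions, an affine rule may fail to exist in a feasible problem, so no cost ratio can be guaranteed.

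We therefore measure the loss as Ben-Tal and Nemirovski [8] do, by the factor by which the uncertainty must be contracted. Their matrix cube theorem, shown to be sharp in [9], can be read as a bound for affine rules in one special problem over the trace-one positive semidefinite matrices (compare [10]). For arbitrary recourse and arbitrary sets, the bound known to us is the dimension of the set. It follows from John's theorem (Remark 2.1) and has counterparts for matrix convex sets [11]. For a polytope with $k$ facets this bound is less than $k$, but a spectrahedron of order $k$ can have dimension about $k^2/2$.

Throughout, the recourse is fixed, and the uncertainty set is bounded and has a strictly feasible description of order $k$. With $m$ the number of adjustable variables, put

$$\Psi(k,m):=k^{3/2}\sqrt{\min\{k,\ln(m+3)\}}.$$

We make three contributions.

(i) We prove that affine rules match arbitrary rules after a contraction by the factor $7\Psi(k,m)$. The factor does not depend on the number of constraints, the number of first-stage variables or the size of the data. It yields a Farkas lemma and SDP bounds for the fully adjustable problem (Theorems 2.1 and 3.1).

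(ii) For $k\ge72$ and $m\ge k^3$, we construct programs in which no factor below $\Psi(k,m)/250$ suffices, about any center (Theorem 3.2). In this range the price of affine rules is thus determined up to an absolute constant. It is of order $k^{3/2}\sqrt{\ln k}$ for polynomially many adjustable variables, and it reaches $k^2$ only for exponentially many.

(iii) For sums of maxima over an ellipsoid of dimension $s\ge3$, we find the best factor exactly (Theorem 4.1). Allowing more than two pieces in each maximum does not increase it.

The upper bound comes from Gaussian averaging, a standard device in Banach space theory (see, e.g., [12]), which we combine with the centroid of the nominal recourse polytope. The lower bound rests on a linear map with a very negative trace that sends a spectrahedron into a polyhedral cone generated by few of its points. The construction uses the idea of scaled diagonal dominance [13], and it contains a variant of the exponential-size polyhedral approximation of the semidefinite cone in [14].

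The outline is as follows. Section 2 proves the fully adjustable Farkas lemma. Section 3 derives the SDP bounds and shows that they are sharp. Section 4 treats lot-sizing problems and sums of maxima under ellipsoidal uncertainty. Section 5 lists some open questions.

## 2 Fully Adjustable Farkas' Lemma

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\|\cdot\|_{\rm op}$ for the spectral norm, and $t_+:=\max\{t,0\}$. The uncertainty set is

$$U:=\Big\{u\in\mathbb R^s:\ A(u):=A_0+\sum_{r=1}^s u_rA_r\succeq0\Big\},$$

where the $A_r$ are symmetric $k\times k$ matrices. We call $k$ the *order* of $U$. We always assume that $U$ is bounded and that $A(u)\succ0$ for some $u$. The *analytic center* of $U$ is the maximizer of $\ln\det A(u)$ over $U$.

Given a center $u^\circ\in U$ and $\eta\in\,]0,1]$, the contracted set is

$$U_\eta:=u^\circ+\eta(U-u^\circ).$$

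It is the spectrahedron obtained by replacing $A_0$ with $A_0^\eta:=A_0-(1-\eta)A(u^\circ)$.

Consider the system

$$a_j(u)^\top x+\theta_j^\top y\le b_j(u),\qquad j=1,\dots,q,\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, the vectors $\theta_j$ are fixed, and

$$a_j(u):=a_j^0+\sum_{r=1}^su_ra_j^r,\qquad b_j(u):=b_j^0+\sum_{r=1}^su_rb_j^r.$$

Let $\mathcal F^{\rm ad}(U)$ be the set of $x$ such that, for every $u\in U$, some $y$ satisfies (1). Let $\mathcal F^{\rm aff}(U)$ be the set of $x$ for which $y$ can be chosen as an affine function of $u$. The *Slater condition* means that some $x$ and some affine rule satisfy (1) strictly on $U$.

For $c\in\mathbb R^n$, the multiplier conditions of [1], written for $U_\eta$, are

$$\begin{aligned}
&c+\sum_{j=1}^q\sum_{r=0}^s\lambda_j^ra_j^r=0,\qquad \sum_{j=1}^q\lambda_j^r\theta_j=0,\quad r=0,\dots,s,\\
&\lambda_j^0\ge0,\qquad \lambda_j^0A_0^\eta+\sum_{r=1}^s\lambda_j^rA_r\succeq0,\quad j=1,\dots,q.
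\end{aligned}\tag{2}$$

Put $D(\lambda):=-\sum_{j=1}^q\sum_{r=0}^s\lambda_j^rb_j^r$. We use the following strong duality result [1, Theorem 3.1 and Proposition 3.1(b)]. Under the Slater condition,

$$\inf\{c^\top x:x\in\mathcal F^{\rm aff}(U_\eta)\}=\sup\{D(\lambda):\lambda\text{ satisfies (2)}\},\tag{3}$$

and the supremum is attained when it is finite.

**Theorem 2.1 (Fully adjustable Farkas' lemma)** *Let $u^\circ$ be the analytic center of $U$, and let $\eta:=1/(7\Psi(k,m))$. Then*

$$\mathcal F^{\rm aff}(U)\subset\mathcal F^{\rm ad}(U)\subset\mathcal F^{\rm aff}(U_\eta).\tag{4}$$

*For $c\in\mathbb R^n$ and $\alpha\in\mathbb R$, consider the following statements:*

(a) *Conditions* (2) *for $U_\eta$ have a solution with $D(\lambda)\ge\alpha$.*

(b) *Every $x\in\mathcal F^{\rm ad}(U)$ satisfies $c^\top x\ge\alpha$.*

(c) *Conditions* (2) *for $U_1=U$ have a solution with $D(\lambda)\ge\alpha$.*

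*Then* (a) *implies* (b). *Under the Slater condition,* (b) *implies* (c).

The proof needs two lemmas. The first turns an arbitrary rule into an affine one on any convex body.

**Lemma 2.1** *Let $K\subset\mathbb R^s$ be compact and convex with $0$ in its interior, and let $\|\cdot\|_K$ be the norm with unit ball $K\cap(-K)$. Let $g$ be a standard Gaussian vector, and put $M:=(\mathbb E\|g\|_K^2)^{1/2}$. Suppose that*

$$\|u\|\le R\quad\text{and}\quad|z^\top u|\le\mu\|z\|_K\qquad\text{for all }u\in K,\ z\in\mathbb R^s.$$

*Let $r_1,\dots,r_q$ be affine functions such that*

$$Y(u):=\{y\in\mathbb R^m:\theta_j^\top y\le r_j(u),\ j=1,\dots,q\}$$

*is non-empty for every $u\in K$. Then some affine map $y(\cdot)$ satisfies $y(u)\in Y(u)$ for all $u\in\vartheta^{-1}K$, where*

$$\vartheta:=\min\Big\{\mu M^2,\ RM\big(1+2\sqrt{\ln(m+1)}\big)\Big\}.$$

**Proof** **(Reducing to bounded recourse)** Call $e$ a recession direction if $\theta_j^\top e\le0$ for all $j$. Let $J$ be the set of rows $j$ for which some recession direction has $\theta_j^\top e<0$. Summing such directions gives $e^*$ with $\theta_j^\top e^*<0$ for $j\in J$ and $\theta_j^\top e^*=0$ for $j\notin J$.

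If an affine rule satisfies the rows outside $J$ on a bounded set, then it satisfies all rows there after a large multiple of $e^*$ is added. So we may discard the rows in $J$.

Suppose that $\theta_j^\top e\le0$ for all $j\notin J$. Then $e+te^*$ is a recession direction of the original system for large $t$, and hence $\theta_j^\top e=0$ for all $j\notin J$. After restricting $y$ to the span of the remaining $\theta_j$, we may therefore assume that $\{(u,y):u\in K,\ y\in Y(u)\}$ is compact. This restriction does not increase $m$. Let $\widehat y(u)$ be the point of least norm in $Y(u)$. It is a bounded Borel function on $K$.

**(Choosing the linear part)** Write $\sigma_j(u,y):=r_j(u)-\theta_j^\top y$ for the slack in row $j$. Put

$$N:=\|g\|_K,\qquad \xi:=g/N,\qquad \overline y:=\tfrac12\big(\widehat y(\xi)+\widehat y(-\xi)\big),\qquad W:=\mathbb E\big[N\,\widehat y(\xi)\,g^\top\big].$$

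Both $\xi$ and $-\xi$ lie in $K$, so $\overline y\in Y(0)$. The slack $\overline\sigma_j:=\sigma_j(0,\overline y)$ is the average of the nonnegative slacks $\sigma_j(\pm\xi,\widehat y(\pm\xi))$.

Since $\mathbb E[Ng]=0$ and $\mathbb E[N\xi g^\top]=I_s$, we have

$$r_j(u)-r_j(0)-\theta_j^\top Wu=\mathbb E\big[N\,(g^\top u)\,\sigma_j(\xi,\widehat y(\xi))\big]\ge-\mathbb E\big[N\,|g^\top u|\,\overline\sigma_j\big].$$

The inequality uses the symmetry of $g$. Consequently, the rule $y(u):=y^0+Wu$ is feasible on $\vartheta^{-1}K$ provided that

$$\mathbb E\big[N\,|g^\top u|\,\overline\sigma_j\big]\le\vartheta\,\sigma_j(0,y^0)\qquad\text{for all }u\in K\text{ and all }j.\tag{5}$$

**(Choosing the constant part)** Take first $y^0:=\mathbb E[N^2\overline y]/M^2$. As $|g^\top u|\le\mu N$, inequality (5) holds with $\vartheta=\mu M^2$.

For the other bound, let $y^c$ be the centroid of $Y(0)$ within its affine hull. By the Minkowski–Radon inequality, a nonnegative affine function on a convex body of dimension at most $m$ never exceeds $m+1$ times its value at the centroid. Hence

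$$\overline\sigma_j\le(m+1)\,\sigma_j(0,y^c).$$

Put $t:=2\sqrt{\ln(m+1)}$. A standard normal variable $\zeta$ satisfies

$$\mathbb E(|\zeta|-t)_+^2=\sqrt{2/\pi}\int_0^\infty z^2e^{-(z+t)^2/2}\,dz\le e^{-t^2/2}=(m+1)^{-2}.$$

By the Cauchy–Schwarz inequality, $\mathbb E[N(|g^\top u|-Rt)_+]\le RM/(m+1)$ for $u\in K$.

Now let $y^1:=\mathbb E[N\overline y]/\mathbb EN$. Using $|g^\top u|\le Rt+(|g^\top u|-Rt)_+$ and $\mathbb EN\le M$, we obtain

$$\mathbb E\big[N|g^\top u|\,\overline\sigma_j\big]\le RM\big(t\,\sigma_j(0,y^1)+\sigma_j(0,y^c)\big).$$

So (5) holds with $y^0:=(ty^1+y^c)/(1+t)$ and $\vartheta=RM(1+t)$. □

**Lemma 2.2** *Let $u^\circ$ be the analytic center of $U$. In suitable linear coordinates, $K:=U-u^\circ$ satisfies the assumptions of Lemma 2.1 with $R=\mu=k$ and $M^2\le5k$.*

**Proof** We have $A(u^\circ)\succ0$. Identify $v\in\mathbb R^s$ with the matrix

$$X:=A(u^\circ)^{-1/2}\Big(\sum_{r=1}^sv_rA_r\Big)A(u^\circ)^{-1/2}.$$

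This map is injective because $U$ is bounded. Let $L$ be its range, equipped with the trace inner product. Then $K=\{X\in L:I_k+X\succeq0\}$ and $\|X\|_K=\|X\|_{\rm op}$.

Stationarity of $\ln\det A$ at $u^\circ$ says that all matrices in $L$ have trace zero. For $X\in K$, the matrix $I_k+X$ is therefore positive semidefinite with trace $k$. It follows that

$$\operatorname{tr}X^2=\operatorname{tr}(I_k+X)^2-k\le k^2,\qquad |\operatorname{tr}(ZX)|=|\operatorname{tr}(Z(I_k+X))|\le k\|Z\|_{\rm op}\quad(Z\in L).$$

Finally, let $\Gamma$ be a $k\times k$ matrix with independent standard normal entries. Its orthogonal projection $G$ onto $L$ is a standard Gaussian vector of $L$, and $G=\mathbb E[\Gamma\mid G]$. It is well known that $\|\Gamma\|_{\rm op}$ has mean at most $2\sqrt k$ and variance at most $1$ (see [15]). Jensen's inequality gives $M^2\le\mathbb E\|\Gamma\|_{\rm op}^2\le4k+1\le5k$. □

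*Proof of Theorem 2.1* The first inclusion in (4) is obvious. For the second, fix $x\in\mathcal F^{\rm ad}(U)$. Apply Lemma 2.1 to $K=U-u^\circ$ and $r_j(v):=b_j(u^\circ+v)-a_j(u^\circ+v)^\top x$. By Lemma 2.2,

$$\vartheta\le\min\Big\{5k^2,\ 3\sqrt5\,k^{3/2}\sqrt{\ln(m+3)}\Big\}\le7\Psi(k,m).$$

Hence $x\in\mathcal F^{\rm aff}(U_\eta)$.

**[(a) ⟹ (b)]** Let $\lambda$ satisfy (2). If $\lambda_j^0=0$, then $(\lambda_j^1,\dots,\lambda_j^s)$ is a recession direction of the bounded set $U_\eta$, so it vanishes. Thus, as in [1], there are scenarios $u^j\in U_\eta$ with $\lambda_j^r=\lambda_j^0u_r^j$ for $r=1,\dots,s$.

Let $x\in\mathcal F^{\rm ad}(U)$. By (4), some affine rule $y(\cdot)$ is feasible for $x$ on $U_\eta$. The equations in (2) give

$$0\ge\sum_{j=1}^q\lambda_j^0\big(a_j(u^j)^\top x+\theta_j^\top y(u^j)-b_j(u^j)\big)=-c^\top x+D(\lambda).$$

So $c^\top x\ge\alpha$.

**[(b) ⟹ (c)]** By (b) and the first inclusion in (4), the infimum in (3) for $U_1$ is at least $\alpha$. It is finite under the Slater condition, so the supremum is attained and (c) holds. □

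Symmetric sets admit smaller factors.

**Corollary 2.1** *Suppose that $U$ is symmetric about $u^\circ$. Then* (4) *and the implications of Theorem 2.1 hold for this center with $1/\eta=7k\sqrt{\ln(m+3)}$. If $U$ is an ellipsoid, they hold with*

$$1/\eta=\min\big\{s,\ \sqrt s\,\big(1+2\sqrt{\ln(m+1)}\big)\big\}.$$

**Proof** The point $u^\circ$ is interior to $U$, so $A(u^\circ)\succ0$, and we may use the coordinates in the proof of Lemma 2.2. By symmetry, $\|X\|_{\rm op}\le1$ on $K$, so we can take $R=\sqrt k$. The estimate $M^2\le5k$ holds for every subspace $L$. For an ellipsoid, choose coordinates with $K=\mathbb B$. Then $R=\mu=1$ and $M^2=s$. □

**Remark 2.1** For comparison, we recall the bound by the dimension. Choose coordinates in which $\mathbb B$ is the ellipsoid of least volume containing $U$. John's theorem gives unit vectors $u^i\in U$ and weights $c_i>0$ with $\sum_ic_i=1$, $\sum_ic_iu^i=0$ and $\sum_ic_iu^iu^{i\top}=I_s/s$. If $y^i$ is feasible for the scenario $u^i$, then $\sum_ic_i(1+u^{i\top}u)y^i$ is feasible for the scenario $u/s$, for every $u\in U$. So the factor $s$ always suffices.

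## 3 Sharp SDP Bounds for Fully Adjustable Robust Linear Programs

We now consider the fully adjustable program

$$\inf\{c^\top x:x\in\mathcal F^{\rm ad}(U)\}\tag{FP}$$

and the family of semidefinite programs

$$\sup\{D(\lambda):\lambda\text{ satisfies (2) for }U_\eta\}.\tag{DP$_\eta$}$$

The program $({\rm DP}_1)$ is the dual problem of [1]. All members of the family have the same size.

**Theorem 3.1 (SDP bounds)** *Let $u^\circ$ be the analytic center of $U$, and let $\eta:=1/(7\Psi(k,m))$. Then*

$$\sup({\rm DP}_\eta)\le\inf({\rm FP}).$$

*Under the Slater condition, we also have $\inf({\rm FP})\le\sup({\rm DP}_1)$.*

**Proof** The first inequality is the implication (a) ⟹ (b) of Theorem 2.1. The second follows from (3) and the first inclusion in (4). □

The next theorem shows that the contraction cannot be reduced by more than a constant factor, even when only the right-hand side is uncertain.

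**Theorem 3.2 (Sharpness)** *Let $k\ge72$ and $m\ge k^3$. There are a spectrahedron $U$ of order $k$ and a program* (FP) *with one first-stage variable, $m$ adjustable variables and at most $m$ constraints that have the following properties. Only the right-hand side is uncertain, the Slater condition holds, and*

$$-\infty<\inf({\rm FP})\le0<\sup({\rm DP}_\eta)$$

*for every center $u^\circ\in U$ and every $\eta$ with $250/\Psi(k,m)<\eta\le1$.*

We first describe the uncertainty set. Fix integers $p\ge36$ and $\ell\ge1$, and put $d:=p\ell$. Let $\mathcal L$ be the space of symmetric $2d\times2d$ matrices

$$Z=\begin{pmatrix}P&X\\X^\top&Q\end{pmatrix},\qquad P=\operatorname{diag}(P_1,\dots,P_p),\qquad Q=\operatorname{diag}(Q_1,\dots,Q_d).$$

Here each $P_b$ is a symmetric $\ell\times\ell$ matrix, each $Q_i$ is a scalar, and $X$ is an arbitrary $d\times d$ matrix. Define

$$U:=\{Z\in\mathcal L:Z\succeq0,\ \operatorname{tr}Z=1\}.\tag{6}$$

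In affine coordinates on the hyperplane $\operatorname{tr}Z=1$, this is a bounded, strictly feasible spectrahedron of order $2d$. We write $\operatorname{Tr}$ for the trace of a linear operator on $\mathcal L$.

**Lemma 3.1** *There are $Z_1,\dots,Z_q\in U$, with $q\le pd(\sqrt d+2)16^\ell$, and a linear map $\mathcal B:\mathcal L\to\mathcal L$ such that*

(i) *$\mathcal B(Z)$ is a nonnegative combination of $Z_1,\dots,Z_q$ for every $Z\in U$;*

(ii) *$\operatorname{tr}\mathcal B(Z)\le2$ for every $Z\in U$;*

(iii) *$\operatorname{Tr}\mathcal B\le-\frac12d^{3/2}\sqrt\ell$.*

**Proof** **(Defining the points)** Split the first $d$ coordinates of $\mathbb R^{2d}$ into $p$ blocks of length $\ell$. For a block $b$, an index $i\le d$, and $(z,\zeta)\in\mathbb R^\ell\times\mathbb R$, let $[z,\zeta]_{bi}\in\mathbb R^{2d}$ be the vector with $z$ in block $b$, with $\zeta$ in position $d+i$, and with zeros elsewhere. The outer product of such a vector with itself lies in $\mathcal L$.

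Let $Z_1,\dots,Z_q$ be the matrices $vv^\top/\|v\|^2$, where $v$ runs through the nonzero vectors

$$v=[z,\gamma/\sqrt p\,]_{bi},\qquad z\in\mathbb Z^\ell,\quad\|z\|_1\le2\ell,\quad\gamma\in\{0,1,\dots,\lceil\sqrt d\,\rceil\}.\tag{7}$$

There are at most $2^\ell\binom{3\ell}{\ell}\le16^\ell$ choices of $z$, which gives the bound on $q$. Let $\mathcal C$ be the convex cone generated by the $Z_j$. It contains every nonnegative diagonal matrix.

**(Defining the map)** Put $\mathcal B:=\mathcal B_1+\mathcal B_2$, where

$$\mathcal B_1(Z):=\begin{pmatrix}P&-X/\sqrt p\\-X^\top/\sqrt p&Q\end{pmatrix},$$

$$\mathcal B_2(Z):=\frac{\operatorname{tr}Z}{4d}I_{2d}+\frac1{4\ell}\operatorname{diag}\big((\operatorname{tr}P_1)I_\ell,\dots,(\operatorname{tr}P_p)I_\ell,\,0_{d\times d}\big).$$

For $Z\in U$ we have $\operatorname{tr}\mathcal B(Z)=\frac32+\frac14\operatorname{tr}P\le2$, which is (ii).

The map $\mathcal B_1$ is the identity on the $P$ and $Q$ coordinates, and it multiplies the $d^2$ entries of $X$ by $-1/\sqrt p$. The map $\mathcal B_2$ is a sum of $p+1$ maps of rank one. Therefore

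$$\operatorname{Tr}\mathcal B=\frac{d(\ell+1)}2+d-\frac{d^2}{\sqrt p}+\frac12+\frac p4\le d\ell\,(3-\sqrt p)\le-\frac12d\ell\sqrt p.$$

Since $d\ell\sqrt p=d^{3/2}\sqrt\ell$, this is (iii).

**(Splitting into small pieces)** Let $Z\in U$, and let $X_{bi}\in\mathbb R^\ell$ be block $b$ of column $i$ of $X$. If $Q_i=0$, this column vanishes. For $Q_i>0$, put

$$w_{bi}:=\big[-X_{bi}/\sqrt{Q_i},\ \sqrt{Q_i/p}\,\big]_{bi}.$$

The matrix $\sum_{b,i}w_{bi}w_{bi}^\top$ has the same off-diagonal part and the same $Q$ part as $\mathcal B_1(Z)$. Its $b$th diagonal block is

$$\sum_{i:Q_i>0}X_{bi}X_{bi}^\top/Q_i\preceq P_b,$$

where the inequality is a Schur complement condition for $Z\succeq0$.

Write the positive semidefinite remainder in each block as a sum of outer products of vectors $[z,0]_{b1}$. We obtain

$$\mathcal B_1(Z)=\sum_{w\in\mathcal W}ww^\top$$

for a finite family $\mathcal W$ of nonzero vectors $[z,\zeta]_{bi}$ with $\zeta\ge0$. The squared norms of all these vectors add up to $1$. The squared norms of those assigned to block $b$ add up to $\operatorname{tr}P_b+(\operatorname{tr}Q)/p$.

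**(Rounding the pieces)** Fix $w=[z,\zeta]_{bi}\in\mathcal W$, and put $h:=\|w\|/\sqrt\ell$. Round each entry of $z/h$, and also the number $\zeta\sqrt p/h$, to one of the neighboring integers. Do this independently and without bias, and call the results $\widetilde z$ and $\gamma$.

We have $\|z/h\|_1\le\ell$ and $0\le\zeta\sqrt p/h\le\sqrt d$. So the random vector $v:=[\widetilde z,\gamma/\sqrt p\,]_{bi}$ is zero or belongs to the family (7). Hence

$$h^2\,\mathbb E[vv^\top]=ww^\top+\Delta_w\in\mathcal C.$$

Here $\Delta_w$ is the diagonal matrix of the variances of the entries of $hv$. These variances are at most $\|w\|^2/(4\ell)$ in block $b$, at most $\|w\|^2/(4d)$ in position $d+i$, and zero elsewhere.

Sum over $w\in\mathcal W$. In block $b$, the diagonal entries of $\sum_w\Delta_w$ are at most

$$\frac{\operatorname{tr}P_b}{4\ell}+\frac{\operatorname{tr}Q}{4d}.$$

In the last $d$ positions they are at most $1/(4d)$. Thus $\mathcal B_2(Z)-\sum_w\Delta_w$ is a nonnegative diagonal matrix, and

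$$\mathcal B(Z)=\sum_w(ww^\top+\Delta_w)+\Big(\mathcal B_2(Z)-\sum_w\Delta_w\Big)\in\mathcal C.$$

This proves (i). □

*Proof of Theorem 3.2* **(Choosing the parameters)** Take

$$\ell:=\max\Big\{1,\ \Big\lfloor\min\Big\{\frac k{72},\frac{\ln m}{20}\Big\}\Big\rfloor\Big\},\qquad p:=\Big\lfloor\frac k{2\ell}\Big\rfloor.$$

Then $p\ge36$, $k/3\le d\le k/2$, and $\ell\ge\min\{k,\ln(m+3)\}/144$. In particular,

$$d^{3/2}\sqrt\ell\ge\frac{\Psi(k,m)}{12\cdot3^{3/2}}\ge\frac{4\Psi(k,m)}{250}.\tag{8}$$

Let $U$ be the set (6). Adding a constant identity block to its matrix inequality makes the order exactly $k$.

By Lemma 3.1, $q\le\frac43d^{5/2}16^\ell\le\frac14k^{5/2}16^\ell$. If $\ell=1$, this is at most $k^3\le m$. If $\ell>1$, then $16^\ell\le m^{1/6}$ and $k^{5/2}\le m^{5/6}$. In both cases $q\le m$.

**(Defining the program)** Define $S:\mathbb R^q\to\mathcal L$ by $Sw:=\sum_jw_jZ_j$. The set $U$ spans $\mathcal L$, so Lemma 3.1(i) shows that the range of $\mathcal B$ lies in the range of $S$. Choose a linear map $T:\mathcal L\to\mathbb R^q$ with $ST=\mathcal B$. Since $q\le m$, we can also choose a $q\times m$ matrix $H$ whose range is $\ker S$.

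Let (FP) be the problem of minimizing $x\in\mathbb R$ subject to

$$x+\big(T(Z)+Hy\big)_j\ge0,\qquad j=1,\dots,q,\tag{9}$$

where $Z\in U$ is uncertain and $y\in\mathbb R^m$ is adjustable. The Slater condition holds with $y=0$ and $x$ large.

As $y$ varies, $w=T(Z)+Hy$ runs through all solutions of $Sw=\mathcal B(Z)$. By Lemma 3.1(i), one of them is nonnegative, so $\inf({\rm FP})\le0$. Taking traces and using (ii) gives $\sum_jw_j\le2$ for every solution, so $\inf({\rm FP})\ge-2/q$.

**(Testing an affine rule)** Fix a center $Z^\circ\in U$. Suppose that $x$ and an affine rule $y(\cdot)$ satisfy (9) on $U_\eta$. The map $w(Z):=T(Z)+Hy(Z)$ is affine on the hyperplane $\operatorname{tr}Z=1$, so it extends to a linear map on $\mathcal L$. The identity $\mathcal B(Z)=\sum_jw_j(Z)Z_j$ then holds on all of $\mathcal L$. Consequently,

$$\sum_jw_j(Z_j)=\operatorname{Tr}\mathcal B,\qquad\sum_jw_j(Z^\circ)=\operatorname{tr}\mathcal B(Z^\circ)\le2.$$

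Evaluate row $j$ of (9) at the scenario $(1-\eta)Z^\circ+\eta Z_j\in U_\eta$, and sum over $j$. By Lemma 3.1(iii) and (8),

$$0\le qx+2+\eta\operatorname{Tr}\mathcal B\le qx+2-\frac{2\eta\,\Psi(k,m)}{250}.$$

If $\eta>250/\Psi(k,m)$, the infimum of $x$ over $\mathcal F^{\rm aff}(U_\eta)$ is therefore positive. By (3), it equals $\sup({\rm DP}_\eta)$. □

Let $\vartheta^*(k,m)$ be the infimum of the numbers $\vartheta\ge1$ with the following property: every bounded, strictly feasible spectrahedron $U$ of order $k$ has a center for which $\mathcal F^{\rm ad}(U)\subset\mathcal F^{\rm aff}(U_{1/\vartheta})$ holds for all systems (1) with $m$ adjustable variables. Theorems 2.1 and 3.2 give the following estimate.

**Corollary 3.1 (The price of affine rules)** *For $k\ge72$ and $m\ge k^3$,*

$$\tfrac1{250}\,\Psi(k,m)\le\vartheta^*(k,m)\le7\,\Psi(k,m).$$

We close this section by showing that the zero pattern in (6) is essential.

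**Example 3.1** Let $U$ consist of all symmetric positive semidefinite $k\times k$ matrices of trace one. Let $\widehat y$ be a bounded Borel rule that is feasible for a given $x$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^k$. For $Z\in U$, the weight $k\,\omega^\top Z\omega$ is nonnegative and has mean one. Hence $k\,\mathbb E[(\omega^\top Z\omega)\,\widehat y(\omega\omega^\top)]$, which is linear in $Z$, is feasible for the scenario

$$k\,\mathbb E[(\omega^\top Z\omega)\,\omega\omega^\top]=\frac{2Z+I_k}{k+2}.$$

So the factor $(k+2)/2$ suffices for this set, for every $m$. Its section (6) can require a factor of order $k^2$.

## 4 Lot-Sizing and Sums of Maxima under Ellipsoidal Uncertainty

The network lot-sizing problem of [1], with $n$ stores and demand in a ball, has $s=n$ and $m=n^2$. By Corollary 2.1, affine transport rules match arbitrary ones after the radius is divided by $\sqrt n\,(1+2\sqrt{\ln(n^2+1)})$.

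For another standard class of inventory models, we can remove the logarithm and find the exact constant. Consider the system

$$y_i\ge\varphi_{ia}(x,u),\quad a=1,\dots,N_i,\quad i=1,\dots,m,\qquad\sum_{i=1}^my_i\le\varphi_0(x,u),\tag{10}$$

where all the functions are affine in $x$ and in $u$ separately. Constraints on $x$ alone may be added. The system bounds a sum of maxima. It covers multi-period lot-sizing with orders fixed in advance and convex piecewise linear holding and backlogging costs (see [16]).

Let $\omega$ be uniform on the unit sphere $\mathbb S$ of $\mathbb R^s$, and put

$$\kappa_s:=\mathbb E|\omega_1|=\frac{\Gamma(s/2)}{\sqrt\pi\,\Gamma((s+1)/2)}.$$

**Theorem 4.1 (Exact factor for sums of maxima)** *Let $U$ be an ellipsoid in $\mathbb R^s$ with center $u^\circ$, where $s\ge3$. Every system* (10) *satisfies*

$$\mathcal F^{\rm ad}(U)\subset\mathcal F^{\rm aff}(U_{\kappa_s}).$$

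*For every $\eta\in\,]\kappa_s,1]$, the inclusion $\mathcal F^{\rm ad}(U)\subset\mathcal F^{\rm aff}(U_\eta)$ fails for some system* (10) *with all $N_i=2$.*

Related statements occur in the theory of measurement incompatibility. There, the constant $\kappa_s$ is known for two-outcome measurements on a ball [17], which correspond to maxima with two pieces. For $s=3$, the centered case of Lemma 4.1 below corresponds to the theorem of Renner [18] and of Zhang and Chitambar [19], and off-center questions are studied in [20]. The point here is to allow any number of pieces in every dimension $s\ge3$, with the worst-case cost as the criterion.

We use Cianchi's sharp trace inequality [21]. For $s\ge3$ and $w\in C^1(\mathbb B)$,

$$\kappa_s\int_{\mathbb S}|w-\mathbb Ew(\omega)|\le\int_{\mathbb B}\|\nabla w\|,\tag{11}$$

where the integrals are taken with respect to surface measure and volume.

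**Lemma 4.1** *Let $s\ge3$, and let $f$ be a maximum of finitely many affine functions on $\mathbb R^s$. Suppose that $v_1,\dots,v_N$ lie in a ball of radius $\kappa_s$ with an arbitrary center $z$, and that $\sum_a\pi_av_a=0$ for positive weights $\pi_a$ summing to one. Then*

$$\sum_a\pi_af(v_a)\le\mathbb Ef(\omega).$$

**Proof** **(A bound for gradients)** Let $h$ be smooth and convex, and let $g$ be a standard Gaussian vector. Apply (11) to $w=g^\top\nabla h$ and take the expectation over $g$. The spectral decomposition of $\nabla^2h\succeq0$ gives $\mathbb E\|\nabla^2h\,g\|\le\mathbb E|g_1|\,\Delta h$. After cancelling $\mathbb E|g_1|$ and using the divergence theorem, we obtain

$$\kappa_s\,\mathbb E\|\nabla h(\omega)-\mathbb E\nabla h(\omega)\|\le\mathbb E[\omega^\top\nabla h(\omega)].\tag{12}$$

By mollification and dominated convergence, (12) also holds when $h$ is a maximum of finitely many affine functions.

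**(Matching the weights)** For each $a$, choose a piece $u\mapsto w_a^\top u+\beta_a$ of $f$ that is active at $v_a$. Replace points that share the same piece by their weighted mean. This changes neither the assumptions nor $\sum_a\pi_af(v_a)$, and it makes the $w_a$ distinct.

Consider the convex function

$$t\mapsto\mathbb E\max_a(w_a^\top\omega+t_a)-\sum_a\pi_at_a.$$

It is unchanged when a constant is added to all $t_a$, and it is coercive modulo constants. So it has a minimizer $t$. Put $h(u):=\max_a(w_a^\top u+t_a)$. Ties in this maximum have probability zero, so stationarity shows that the maximizing index $a(\omega)$ has distribution $\pi$.

Put $\overline w:=\sum_a\pi_aw_a$. By (12),

$$\begin{aligned}
\mathbb Ef(\omega)&\ge\mathbb E\big[w_{a(\omega)}^\top\omega+\beta_{a(\omega)}\big]\ge\sum_a\pi_a\big(\kappa_s\|w_a-\overline w\|+\beta_a\big)\\
&\ge\sum_a\pi_a\big((w_a-\overline w)^\top(v_a-z)+\beta_a\big)=\sum_a\pi_af(v_a).\qquad\square
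\end{aligned}$$

*Proof of Theorem 4.1* We may assume that $U=\mathbb B$. Write $\kappa:=\kappa_s$ and $K:=\kappa\mathbb B$. Fix $x\in\mathcal F^{\rm ad}(U)$, and put $f_i(u):=\max_a\varphi_{ia}(x,u)$. After subtracting $\varphi_0(x,\cdot)$ from $f_1$, we have $\sum_if_i\le0$ on $\mathbb B$. We must find affine functions $y_i\ge f_i$ on $K$ with $\sum_iy_i\le0$ on $K$.

Let $\overline f_i$ be the concave envelope of $f_i$ on $K$. Thus $\overline f_i(\overline u)$ is the supremum of $\sum_a\pi_af_i(v_a)$ over finite convex combinations $\overline u=\sum_a\pi_av_a$ of points of $K$.

**(Moving a scenario to the center)** We show that $\sum_i\overline f_i(\overline u)\le0$ for every $\overline u\in K$. After a rotation, $\overline u=(\beta,0,\dots,0)$ with $0\le\beta\le\kappa<1$. Write $u=(u_1,u')$, and define

$$\lambda(u):=1-\beta u_1,\qquad T(u):=\frac{\big(u_1-\beta,\ \sqrt{1-\beta^2}\,u'\big)}{\lambda(u)}.$$

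This is a Lorentz transformation in projective coordinates. It maps $\mathbb B$ onto itself, it sends $\overline u$ to $0$, and its inverse is obtained by replacing $\beta$ with $-\beta$.

A point $z\in T(K)$ satisfies $(z_1+\beta)^2+(1-\beta^2)\|z'\|^2\le\kappa^2(1+\beta z_1)^2$. With $\delta:=1-\kappa^2\beta^2$, completing the square gives

$$\delta\Big(z_1+\frac{\beta(1-\kappa^2)}\delta\Big)^2+(1-\beta^2)\|z'\|^2\le\frac{\kappa^2(1-\beta^2)^2}\delta.$$

Since $\delta\ge1-\beta^2$, the set $T(K)$ lies in a ball of radius $\kappa$.

The vector $\lambda(u)(1,T(u))$ is an invertible linear image of $(1,u)$. Hence $f_i(u)=\lambda(u)\widetilde f_i(T(u))$ on $\mathbb B$, where each $\widetilde f_i$ is a maximum of finitely many affine functions. In particular, $\sum_i\widetilde f_i\le0$ on $\mathbb B$.

If $\overline u=\sum_a\pi_av_a$ with $v_a\in K$, then the weights $\pi_a':=\pi_a\lambda(v_a)/\lambda(\overline u)$ sum to one and satisfy $\sum_a\pi_a'T(v_a)=0$. Lemma 4.1 gives

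$$\sum_a\pi_af_i(v_a)=\lambda(\overline u)\sum_a\pi_a'\widetilde f_i(T(v_a))\le\lambda(\overline u)\,\mathbb E\widetilde f_i(\omega).$$

Taking suprema and summing over $i$ yields $\sum_i\overline f_i(\overline u)\le0$.

**(Applying the separation theorem)** The concave function $\Phi(u^1,\dots,u^m):=\sum_i\overline f_i(u^i)$ on $K^m$ is nonpositive on the diagonal subspace $\mathcal D:=\{u^1=\dots=u^m\}$. Separate its strict hypograph from $\mathcal D\times\{0\}$. The separating hyperplane is not vertical, because $0$ is interior to $K^m$. So there are vectors $w_i$ with

$$\sum_iw_i=0,\qquad\Phi(u^1,\dots,u^m)\le\sum_iw_i^\top u^i\quad\text{on }K^m.$$

The numbers $c_i:=\sup_{u\in K}(\overline f_i(u)-w_i^\top u)$ then satisfy $\sum_ic_i\le0$. The rules $y_i(u):=c_i+w_i^\top u$ have the required properties.

**(Verifying sharpness)** Let $\kappa<\kappa'<\eta$. By the law of large numbers, applied uniformly on $\mathbb B$, there are unit vectors $\xi_1,\dots,\xi_m$ with $\sum_i|\xi_i^\top u|\le m\kappa'$ on $\mathbb B$. The system

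$$y_i\ge\pm\xi_i^\top u,\qquad\sum_iy_i\le m\kappa'$$

is therefore feasible in the fully adjustable sense. An affine rule feasible on $\eta\mathbb B$ would satisfy $y_i(0)=\frac12(y_i(\eta\xi_i)+y_i(-\eta\xi_i))\ge\eta$ for every $i$. This violates the last constraint. □

## 5 Conclusion and Future Work

We have shown what the semidefinite dual of an affinely adjustable robust linear program certifies about the fully adjustable program. Under fixed recourse, it gives a lower bound once the spectrahedron is contracted by the factor $7\Psi(k,m)$. For $k\ge72$ and $m\ge k^3$, this factor is optimal up to an absolute constant. For sums of maxima over ellipsoids of dimension at least three, the optimal factor is exactly $1/\kappa_s$.

Several questions remain. We have not determined $\vartheta^*(k,m)$ for $m<k^3$, and we have not optimized the constants in Corollary 3.1. Theorem 4.1 leaves out $s=2$, where (11) fails with the constant $\kappa_2$. Finally, Theorem 3.2 concerns affine rules only. It would be interesting to know whether quadratic rules, which have exact conic reformulations over balls [22], lower the exponent $3/2$ on all spectrahedra.
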